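\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ke}{\mathcal{K}^{\rm e}}
\newcommand{\des}{{\rm d}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\textbf{Almost-Everywhere Safety of Optimal-Decay Filters\\
under a Second-Order Barrier Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
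\maketitle

\begin{abstract}
An optimal-decay control barrier function must satisfy $L_fh>0$ wherever $h=0$ and $L_gh=0$. Its safety filter, however, is well defined on $\{h>0\}$ whether or not this condition holds. This paper asks what the filter does when the condition fails. For smooth systems with unbounded inputs, we answer in terms of the matrix $H=L_gL_gh$ at the offending boundary points and the input weight $\Gamma$. If $\{h\ge0\}$ is compact and $\tr(H\Gamma^{-1})>0$ at all such points, then, for every locally Lipschitz tuning, almost every trajectory stays in $\{h>0\}$ forever. If $H\Gamma^{-1}$ is Hurwitz at one such point with $L_fh<0$, an open set of trajectories reaches infeasibility in finite time. Two consequences follow for compact sets. For involutive inputs, apart from a degenerate borderline case, a suitably weighted filter is safe almost everywhere whenever any controller is. If the input fields and their first Lie brackets span the state space, a skew-symmetric modification of the filter makes every smooth domain safe almost everywhere, under every drift. The results are applied to geofencing for a constant-speed aircraft.
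\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{Ames} enforce a state constraint $h\ge0$ through the inequality $\dot h\ge-\alpha(h)$, usually inside a quadratic program (QP). The optimal-decay QP \cite{Zeng} multiplies $\alpha$ by a decision variable, which makes the program feasible wherever $h>0$. Ong, Cohen, Molnar and Ames \cite{Ong} supplied the theory on the boundary. They call $h$ an optimal-decay CBF (OD-CBF) under a condition equivalent to:
\begin{equation}\label{eq:first}
h(x)=0\ \wedge\ L_gh(x)=0\ \implies\ L_fh(x)>0,
\end{equation}
and show that the filter is then locally Lipschitz and safe. The framework has since been extended to infinitely many constraints \cite{Cohen} and to matrix constraints \cite{Gessow}.

Condition \eqref{eq:first} is easily violated. For example, we show below that it fails for every high-order barrier built from a smooth compact geofence for a constant-speed aircraft. What is known about such violations is mostly negative. The minimum-norm controller can be discontinuous or unbounded even when \eqref{eq:first} fails only by equality \cite{Alyaseen}, and sampled implementations can chatter or leave the safe set near $L_gh=0$ \cite{Brunke}. For nonholonomic systems, topology can rule out every strict CBF for a given set \cite{Kvalheim,deSa}. These results concern the controller as a function of the state, or safety from \emph{all} initial conditions. They do not say how many trajectories of the continuous-time filter meet the points where \eqref{eq:first} fails.

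This question is particularly natural for the optimal-decay filter, because its closed loop is well posed on the whole open set $\{h>0\}$ for \emph{any} smooth $h$. A dimension count does not settle it. The offending points typically form a set of high codimension, but the input is unbounded near them and can steer open sets into them in finite time.

In this paper, we show that on compact sets the following relaxation of \eqref{eq:first} gives safety from almost every initial condition:
\begin{equation}\label{eq:second}
h=0\ \wedge\ L_gh=0\implies L_fh>0\ \vee\ \tr(H\Gamma^{-1})>0.
\end{equation}
Here $H=L_gL_gh$ and $\Gamma$ is the input weight of the QP. No regularity of the offending set is assumed. The result is quantitative: among initial conditions with a fixed safety margin, those that need an input of size $U$ within a fixed horizon have volume $O(e^{-cU})$, and this order can be attained. In the other direction, a Hurwitz matrix $H\Gamma^{-1}$ at an offending point with $L_fh<0$ causes failure on an open set. We then treat the weight as a design variable and determine, up to a degenerate borderline case, when a good weight exists. To our knowledge, these are the first safety guarantees for the optimal-decay filter that allow the QP to be infeasible on part of the boundary.

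Several ideas come from elsewhere. Divergence inequalities were used for almost-everywhere stability and safety in \cite{Rantzer,RantzerPrajna}. Rescaling time at a singular set is classical for constrained differential equations \cite{Takens,Szmolyan}. Stable manifolds were used in \cite{Mestres} to show that saddle equilibria of valid CBF filters attract null sets. The matrix $H$ governs second-order attainability of a target by open-loop controls \cite{Soravia}, Lie brackets enter inward pointing conditions in \cite{Colombo}, and circulation was added to CBF-QPs in \cite{Goncalves} to remove equilibria. The new ingredient is an estimate specific to optimal decay: it bounds the volume contraction that the filter can produce before a trajectory gets near the boundary.

\section{Preliminaries}

\textbf{The Filter:}
Consider the system\footnote{We write $a_\pm=\max\{0,\pm a\}$, $D$ for the Jacobian, $g_i$ for the columns of $g$, and $\vol$ for Lebesgue outer measure. The class $\Ke$ consists of continuous, strictly increasing $\alpha:\R\to\R$ with $\alpha(0)=0$. In proofs, $c$ and $C$ are positive constants that may change from line to line. All arguments apply unchanged if some state coordinates are angles.}:
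\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
and the sets $\Cc=\{h\ge0\}$ and $\Omega=\{h>0\}$. Throughout, $f$, $g$ and $h$ are smooth.

A \emph{tuning} consists of a locally Lipschitz desired controller $k_\des$, a locally Lipschitz $\alpha\in\Ke$, and constants $p>0$, $\theta_\des\ge0$. Given a symmetric weight $\Gamma\succ0$, the OD-CBF-QP is:
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{u\in\R^m,\ \omega\ge\theta_\des}\ &\tfrac12\|u-k_\des(x)\|_\Gamma^2+\tfrac12p(\omega-\theta_\des)^2\\
\text{s.t.}\quad&L_fh(x)+L_gh(x)u\ge-\omega\alpha(h(x)).
\end{aligned}
\end{equation}
Put $M=\Gamma^{-1}$, $f_\des=f+gk_\des$, and:
\begin{equation}\label{eq:notation}
\begin{aligned}
b&=(L_gh)^\top,& a&=L_{f_\des}h+\theta_\des\alpha(h),\\
\rho&=\sqrt{b^\top Mb+\alpha(h)^2/p},\quad&\lambda&=a_-/\rho^2.
\end{aligned}
\end{equation}
On $\Omega$, the closed-form solution $(u,\omega)=(k,\theta)$ from \cite{Ong} reads:
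\begin{equation}\label{eq:filter}
k=k_\des+\lambda Mb,\qquad\theta=\theta_\des+\lambda\alpha(h)/p.
\end{equation}

We study \eqref{eq:filter} for any \emph{gain}, by which we mean a smooth map $M:\R^n\to\R^{m\times m}$ with $M+M^\top\succ0$. Symmetric gains give exactly \eqref{eq:QP}, with a possibly state-dependent weight. A general gain gives the solution of \eqref{eq:QP} for $\Gamma^{-1}=\frac12(M+M^\top)$, plus a term $\frac\lambda2(M-M^\top)b$ that does not affect the constraint.

The function $\rho$ is the norm of a locally Lipschitz map, so it is locally Lipschitz on $\R^n$. It is positive on $\Omega$. Hence the closed loop:
\begin{equation}\label{eq:cl}
\dot x=F(x):=f_\des+\lambda G,\qquad G:=gMb,
\end{equation}
is locally Lipschitz on $\Omega$. Define $H=(Db)g$, that is:
\begin{equation}\label{eq:H}
H_{ij}=L_{g_j}L_{g_i}h,\qquad H_{ij}-H_{ji}=L_{[g_j,g_i]}h.
\end{equation}
Direct substitution shows that along \eqref{eq:cl}:
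\begin{equation}\label{eq:hb}
\dot h=a_+-\theta\alpha(h),\qquad\dot b=(Db)f_\des+\lambda HMb.
\end{equation}

\textbf{Defects and Crashes:}
Condition \eqref{eq:first} fails precisely on the closed \emph{defect set}:
\[
\Dc=\{x\mid h(x)=0,\ b(x)=0,\ L_fh(x)\le0\}.
\]

\begin{definition}\longthmtitle{Crash}
A maximal solution $x:[0,T^*)\to\Omega$ of \eqref{eq:cl} \textbf{crashes} if it is bounded and $T^*<\infty$. The initial conditions of such solutions form the \textbf{crash set}. The filter is \textbf{safe almost everywhere} if $T^*=\infty$ for almost every initial condition in $\Omega$.
\end{definition}

If $\Cc$ is compact, the filter is safe almost everywhere exactly when the crash set is null. Otherwise, escape to infinity must be excluded separately.

\begin{lemma}\label{lem:limit}
All limit points of a crashing solution as $t\to T^*$ lie in $\Dc$.
\end{lemma}
\begin{proof}
The solution is bounded and eventually leaves every compact subset of $\Omega$, so $h(x(t))\to0$. Suppose $\bar x\notin\Dc$ is a limit point. Then $b(\bar x)\ne0$ or $a(\bar x)>0$, so $\lambda$, $F$ and $\theta$ are bounded on $\Omega$ near $\bar x$. Bounded speed and $T^*<\infty$ force $x(t)\to\bar x$. Now \eqref{eq:hb} gives $\dot h\ge-Ch$ for $t$ near $T^*$, which contradicts $h\to0$.
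\end{proof}

\textbf{Volume:}
We use Liouville's formula in the following form.

\begin{lemma}\label{lem:liouville}
Let $X$ be a locally Lipschitz vector field on an open set, with flow $\Phi$. Let $\ell$ be continuous with $\dive X\ge\ell$ almost everywhere. If $\sigma\ge0$ and $\Phi_\sigma$ is defined on a Borel set $E$, then:
\[
\vol\Phi_\sigma(E)\ge\int_E\exp\Big(\int_0^\sigma\ell(\Phi_s(x))\,ds\Big)dx.
\]
\end{lemma}
\begin{proof}
By inner regularity, we may take $E$ compact. Mollify $X$ and $\ell$ near the compact set swept out by $E$. This preserves the divergence inequality, so the claim holds for the mollified data by the smooth Liouville formula. The mollified flows converge uniformly. Their images of $E$ therefore eventually lie in any given neighborhood of the compact set $\Phi_\sigma(E)$, and the claim passes to the limit.
\end{proof}

\section{A Second-Order Barrier Condition}

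\subsection{Almost-Everywhere Safety}

We first remove the singularity of \eqref{eq:cl} by a change of time. On $\Omega$, define:
\[
\kappa=\frac{\rho}{\rho+a_-}\in(0,1],\qquad\frac{d\sigma}{dt}=\frac1{\rho\kappa}=\lambda+\frac1\rho.
\]
Since $\rho\kappa\lambda=1-\kappa$, solutions in the time $\sigma$ follow the field:
\begin{equation}\label{eq:X}
X:=\rho\kappa F=G+\kappa Q,\qquad Q:=\rho f_\des-G.
\end{equation}

\begin{lemma}\label{lem:div}
Let $K$ be compact, with $\tr(HM)>0$ on $K\cap\Dc$. There are an open set $O\supset K$ and constants $\mu,C_0>0$ such that:
\[
\dive X\ge\mu-C_0\kappa\quad\text{almost everywhere on }O\cap\Omega.
\]
\end{lemma}
\begin{proof}
Choose a bounded open $O\supset K$ and $\mu>0$ with $\tr(HM)>\mu$ on $\overline O\cap\Dc$. The maps $\rho$, $a_-$ and $Q$ are Lipschitz on $O$, and $\|Q\|\le C\rho$. Almost everywhere on $O\cap\Omega$:
\[
\|\nabla\kappa\|=\frac{\|a_-\nabla\rho-\rho\nabla a_-\|}{(\rho+a_-)^2}\le\frac{C}{\rho+a_-}=\frac{C\kappa}{\rho}.
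\]
It follows that $|\dive(\kappa Q)|\le C\kappa$.

Next, $\dive G=\tr(HM)$ wherever $b=0$. We claim that for some $\kappa_0>0$, we have $\dive G\ge\mu$ at all points of $O\cap\Omega$ with $\kappa\le\kappa_0$. If not, there are $x_j\to\bar x\in\overline O$ with $\kappa(x_j)\to0$ and $\dive G(x_j)<\mu$. Then $\rho(x_j)\to0$, and $a(x_j)<0$ for large $j$. Thus $\bar x\in\Dc$ and $\tr(HM)(\bar x)\le\mu$, a contradiction. Where $\kappa>\kappa_0$, boundedness of $\dive G$ gives $\dive G\ge\mu-C\kappa$. Adding the estimates proves the lemma.
\end{proof}

The term $C_0\kappa$ is the main difficulty. Near a defect with $L_fh=0$, the filter may switch on and off repeatedly, and $\kappa$ need not be small. The next proof controls the accumulated effect of this term using the bound $\rho\ge\alpha(h)/\sqrt p$, which is exactly what optimal decay provides.

\begin{theorem}\longthmtitle{Exponential Bound}\label{thm:tail}
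Let $K$ be compact, with $\tr(HM)>0$ on $K\cap\Dc$. Fix a tuning and $T,\delta>0$. Let $E_\varepsilon$ be the set of $x_0$ with $h(x_0)\ge\delta$ whose solution stays in $K\cap\Omega$ up to some time $t_1\le T$ at which $\alpha(h(x(t_1)))\le\varepsilon$. Then there are $c,C>0$ such that:
\begin{equation}\label{eq:tail}
\vol E_\varepsilon\le Ce^{-c/\varepsilon}\quad\text{for all }\varepsilon>0.
\end{equation}
If the condition at $t_1$ is replaced by $\|k-k_\des\|+\theta-\theta_\des\ge U$, a bound $Ce^{-cU}$ holds. Moreover, the solutions that crash without leaving $K$ start in a null set.
\end{theorem}
\begin{proof}
Take $x_0\in E_\varepsilon$ and work on $[0,t_1]$, with $\sigma(0)=0$.

\emph{Step 1: approaching the boundary takes a long rescaled time.}
Let $L$ be a Lipschitz constant of $\alpha$ on $[0,\max_Kh]$, and put $r(t)=1/\alpha(h(x(t)))$. Since $\alpha$ is increasing, \eqref{eq:hb} gives $\frac{d}{dt}\alpha(h)\ge-L\theta\alpha(h)$ almost everywhere. Hence:
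\[
\dot r\le L\theta r=L\theta_\des r+L\lambda/p\le L\theta_\des r+L\dot\sigma/p.
\]
As $r(0)\le1/\alpha(\delta)$, we obtain:
\begin{equation}\label{eq:r}
r(t)\le C_1(1+\sigma(t)).
\end{equation}
Here and below, the constants do not depend on $x_0$, $t_1$ or $\varepsilon$.

\emph{Step 2: a long rescaled time forces expansion.}
Define:
\[
J(t)=\int_0^t(\mu-C_0\kappa)\,\dot\sigma\,d\tau=\mu\sigma(t)-C_0\int_0^t\frac{d\tau}{\rho},
\]
and let $N=\max_{[0,t_1]}J\ge0$. Combining $1/\rho\le\sqrt p\,r$ with \eqref{eq:r} yields:
\[
1+\sigma(t)\le1+\frac N\mu+\frac{C_0C_1\sqrt p}{\mu}\int_0^t(1+\sigma)\,d\tau.
\]
Gr\"onwall's inequality, followed by \eqref{eq:r}, gives:
\begin{equation}\label{eq:N}
1+\sigma(t_1)\le C_2(1+N),\quad 1/\varepsilon\le C_1C_2(1+N).
\end{equation}

\emph{Step 3: expansion is rare.}
Let $\Phi$ be the flow of $X$ on $O\cap\Omega$. For integers $i,j\ge0$, let $A_{ij}$ be the Borel set of points $x$ whose orbit is defined and stays in $K$ for $0\le s\le i$, and satisfies:
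\[
\int_0^i\big(\mu-C_0\kappa(\Phi_s(x))\big)\,ds\ge j-\mu.
\]
Since $\Phi_i(A_{ij})\subset K$, Lemmas~\ref{lem:liouville} and~\ref{lem:div} give $\vol A_{ij}\le e^{\mu-j}\vol K$.

Let $J$ attain its maximum at $t_2$, and set $i=\lfloor\sigma(t_2)\rfloor$ and $j=\lfloor N\rfloor$. Because $dJ/d\sigma\le\mu$, we have $x_0\in A_{ij}$. By \eqref{eq:N}, $i+1\le C_2(j+2)$ and $j+2\ge1/(C_1C_2\varepsilon)$. Therefore:
\[
\vol E_\varepsilon\le\vol K\sum_{\substack{j\ge0\\ j+2\ge1/(C_1C_2\varepsilon)}}C_2(j+2)e^{\mu-j},
\]
which proves \eqref{eq:tail}.

By \eqref{eq:filter}, $\|k-k_\des\|+\theta-\theta_\des\le C/\alpha(h)$ on $K\cap\Omega$, which gives the second bound. Finally, a solution that crashes without leaving $K$ starts in $\bigcap_\varepsilon E_\varepsilon$ for some rational $T$ and $\delta$. These countably many intersections are null.
\end{proof}

Where the drift is strictly unsafe and $H$ is invertible, one unstable eigenvalue can replace the positive trace.

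\begin{theorem}\longthmtitle{Almost-Everywhere Safety}\label{thm:ae}
Suppose that at each point of $\Dc$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\tr(HM)>0$;
\item[(ii)] $L_fh<0$, $\det H\ne0$, and $HM$ has an eigenvalue with positive real part.
\end{enumerate}
Then the crash set is null for every tuning. If $\Cc$ is compact, the filter is safe almost everywhere.
\end{theorem}
\begin{proof}
The set $\Dc'=\{x\in\Dc\mid\tr(HM)\le0\}$ is closed. Apply Theorem~\ref{thm:tail} to a compact exhaustion of $\R^n\setminus\Dc'$. This shows that crashing solutions with no limit point in $\Dc'$ start in a null set. It remains to treat those with a limit point $\bar x\in\Dc'$, where (ii) holds.

We first show that such a solution converges to $\bar x$. On a small closed ball around $\bar x$, define $y=x-gH^{-1}b$. Then:
\[
(Dy)G=gMb-gH^{-1}HMb+O(\|b\|^2)=O(\|b\|^2).
\]
Since $\lambda\|b\|^2\le Ca_-$, the velocity $\dot y$ is bounded while the solution is in the ball. Also $\|y-x\|\le C\|b\|$, and $b\to0$ by Lemma~\ref{lem:limit}. Thus, for $t$ near $T^*$, each crossing of a fixed small annulus around $\bar x$ takes a time bounded away from zero. As $T^*<\infty$, we conclude that $x(t)\to\bar x$.

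Because $a(\bar x)<0$, the formulas for $\kappa$ and $X$ define Lipschitz maps on a full neighborhood of $\bar x$. Both $\kappa$ and $Q$ vanish at $\bar x$. Hence $X(x)=A(x-\bar x)+R(x)$, where $A=(gM\,Db)(\bar x)$, $R(\bar x)=0$, and the Lipschitz constant of $R$ on a ball around $\bar x$ tends to zero with the radius. The nonzero eigenvalues of $A$ are those of $(Db)gM=HM$.

Split $\R^n=E^u\oplus E^c$ into the invariant subspaces of $A$ for eigenvalues with positive and nonpositive real parts. By (ii), $E^u\neq\{0\}$. Choose $\eta>0$ and an inner product making the splitting orthogonal, such that $\langle v,Av\rangle\ge3\eta|v|^2$ on $E^u$ and $\langle v,Av\rangle\le\eta|v|^2$ on $E^c$. Choose an open ball $B$ around $\bar x$ on which $R$ is $\eta$-Lipschitz in this norm.

Let $(d_u,d_c)$ be the difference of two orbits of $X$ that stay in $B$ forever. Then $W=|d_u|^2-|d_c|^2$ satisfies:
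\[
\tfrac12\tfrac{dW}{d\sigma}\ge3\eta|d_u|^2-\eta|d_c|^2-\eta(|d_u|^2+|d_c|^2)=2\eta W.
\]
Since $W$ is bounded, $W\le0$. So the set $Z_B$ of points whose orbits stay in $B$ is a Lipschitz graph over a subset of $E^c$, and it is null.

Countably many such balls cover $\Dc'$. A solution converging to a point of $\Dc'$ needs infinite rescaled time, since $X$ is Lipschitz near that point and vanishes there. It therefore lies in one of the sets $Z_B$ at some integer value of $\sigma$. The flow maps of $X$ on $\Omega$ are locally bi-Lipschitz, so these solutions start in a null set.
\end{proof}

\subsection{Failure on an Open Set}

\begin{theorem}\longthmtitle{Attracting Defects}\label{thm:fail}
Suppose $L_fh<0$ and $HM$ is Hurwitz at some $\bar x\in\Dc$. Then, for every tuning, a nonempty open set of solutions crash, each converging to a state where \eqref{eq:QP} is infeasible.
\end{theorem}
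\begin{proof}
Choose $P\succ0$ and a ball $B$ around $\bar x$ on which $a\le-c$ and $PHM+(HM)^\top P\preceq-cP$. Put $V=\sqrt{b^\top Pb}$. By \eqref{eq:hb}, solutions in $B\cap\Omega$ satisfy, almost everywhere:
\begin{equation}\label{eq:V}
\dot V\le C-c\lambda V,\qquad\dot h\ge-\theta_\des\alpha(h)-a_-\ge-C.
\end{equation}
Where $V\le2\alpha(h)$, we have $\lambda\ge c/\alpha(h)^2$, and hence $\dot h\le-c$. Where $\alpha(h)\le V\le2\alpha(h)$, we also have:
\[
\tfrac{d}{dt}\big(V-\alpha(h)\big)\le C-c/\alpha(h),
\]
which is negative after shrinking $B$. So the inequality $V\le\alpha(h)$ persists as long as the solution stays in $B\cap\Omega$.

A solution starting at $x_0\in B$ with $V<\alpha(h)$ thus stays in $B\cap\Omega$ for a time at most $Ch(x_0)$. Integrating \eqref{eq:V} over this time gives $\int\lambda V\,dt\le Ch(x_0)$. By \eqref{eq:cl}, the path has length at most $Ch(x_0)$. If $x_0$ is close to $\bar x$, the solution cannot reach $\partial B$. It therefore crashes, and converges to a point of $\Dc\cap B$. At that point $L_fh=a<0$, so \eqref{eq:QP} is infeasible.

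Finally, at $\bar x$ we have $Dh\ne0$, $(Dh)g=0$, and $(Db)g$ invertible. Hence $(h,b)$ is a submersion there, and the open set $\{V<\alpha(h)\}$ meets every neighborhood of $\bar x$.
\end{proof}

Theorems~\ref{thm:ae} and~\ref{thm:fail} combine into an exact test in the hyperbolic case. The test does not involve the tuning.

\begin{corollary}\label{cor:spectral}
Suppose that, at each point of $\Dc$, $L_fh<0$ and $HM$ has no eigenvalue on the imaginary axis. Then the crash set is null if and only if $HM$ is Hurwitz at no point of $\Dc$.
\end{corollary}

\subsection{Two Examples}

\emph{The exponential order is attained.}
Take $\dot x_1=u$, $\dot x_2=-1$ and $h=x_2+x_1^2/2$, with $k_\des=0$, $\theta_\des=0$, $\alpha(h)=h$ and $p=M=1$. Then $H=1$ and $u=x_1/(x_1^2+h^2)$. In the time $s=\int\lambda\,dt$:
\[
x_1=x_1(0)e^s,\qquad\frac1h=\frac1{h_0}+s,\qquad\frac{dt}{ds}=x_1^2+h^2.
\]
Solutions with $x_1(0)=0$ crash, so the exceptional set in Theorem~\ref{thm:ae} can be nonempty. Now let $1\le h_0\le2$ and $0<x_1(0)\le e^{-2U}/(1+2U)$. The equality $x_1=h$ first occurs at some $s\ge2U$, where $u=1/(2h)\ge U$. Until then, $0<x_1\le h\le2$ and $t\le4$. These initial conditions have area $e^{-2U}/(1+2U)$, which matches Theorem~\ref{thm:tail} up to the constants.

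\emph{Optimal decay is needed.}
Take:
\[
\dot x_1=u-3,\quad\dot x_2=-2,\quad\dot x_3=3x_1-x_2,
\]
with $h=x_3+x_1^2/2$ and $k_\des=0$. Here $b=x_1$, $L_fh=-x_2$ and $H=1$. The filter \eqref{eq:filter} satisfies $x_1k\le|x_2|$, which excludes escape to infinity in finite time. By Theorem~\ref{thm:ae}, it is safe almost everywhere.

The standard CBF-QP \cite{Ames} gives instead $u=(x_2-\alpha(h))_+/x_1$. Let $\alpha\in\Ke$ be any locally Lipschitz function. While $x_1>0$ and $u>0$, we have $\dot h=-\alpha(h)$ and:
\[
x_1\dot u=\beta-(u-1)(u-2),\qquad\beta:=-\tfrac d{dt}\alpha(h).
\]
If $h(x_0)>0$ is small, then $0\le\beta\le1/8$. The range $3/2\le u\le5/2$ is then invariant, and $\dot x_1\le-1/2$ on it. So an open set of solutions reaches $x_1=x_2-\alpha(h)=0$ in finite time, with $h>0$. Each such state is a limit of infeasible states, and the controller is unbounded near it. This is a folded node in the sense of \cite{Szmolyan}. Thus, without optimal decay, a positive trace does not keep almost all solutions away from the singular set.

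\section{Design of the Gain}

The preceding conditions depend on $M$. We now identify the defects that no gain can repair.

\begin{definition}\longthmtitle{Trap}
A point of $\Dc$ is a \textbf{weak trap} if $H=H^\top\preceq0$ there. It is a \textbf{trap} if, in addition, $H\prec0$ and $L_fh<0$.
\end{definition}

We call the inputs \emph{involutive} if each $[g_i,g_j]$ lies pointwise in the range of $g$. This includes constant input matrices and all single-input systems.

\begin{theorem}\longthmtitle{Existence of a Gain}\label{thm:design}
\begin{enumerate}
\item[(a)] If there is no weak trap, then some gain satisfies $\tr(HM)>0$ on $\Dc$, and its crash set is null for every tuning. If $H$ is symmetric on $\Dc$, this gain can be chosen symmetric.
\item[(b)] If there is a trap, then the crash set has nonempty interior for every gain and every tuning.
\item[(c)] If $\bar x$ is a trap and the inputs are involutive, then no locally integrable input keeps a solution of \eqref{eq:sys} that starts sufficiently near $\bar x$ in $\Cc$ for all $t\ge0$.
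\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a point of $\Dc$. If $v^\top Hv>0$ for some $v$, the matrix $M=I+svv^\top$ gives $\tr(HM)>0$ for large $s$. Otherwise $H\ne H^\top$, and $M=I+s(H^\top-H)$ gives:
\begin{equation}\label{eq:skew}
\tr(HM)=\tr H+\tfrac s2\|H-H^\top\|_{\rm F}^2,
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This is also positive for large $s$. In either case, the chosen constant matrix works on a neighborhood of the point. Use $M=I$ on $\R^n\setminus\Dc$. The conditions $M+M^\top\succ0$, $\tr(HM)>0$ and $M=M^\top$ are convex in $M$, so a partition of unity produces the gain. Theorem~\ref{thm:ae} then applies.

(b) At a trap, $P=-H^{-1}\succ0$ satisfies:
\[
PHM+(HM)^\top P=-(M+M^\top)\prec0.
\]
Hence $HM$ is Hurwitz, and Theorem~\ref{thm:fail} applies.

(c) Since $H$ is invertible, $g$ has rank $m$ near $\bar x$. The Frobenius theorem gives coordinates $(y,z)\in\R^m\times\R^{n-m}$, centered at $\bar x$, in which the range of $g$ is spanned by the $\partial/\partial y_i$. At the origin, $\partial_yh=0$ and $\partial_y^2h$ is congruent to $H\prec0$. By the implicit function theorem, we may shift $y$ by a function of $z$ so that $\partial_yh(0,z)=0$.

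Put $\bar h(z)=h(0,z)$. Then $L_g\bar h=0$, and $D\bar h=Dh$ at the origin. On a small coordinate box, therefore:
\[
h(y,z)\le\bar h(z)-c\|y\|^2,\qquad L_f\bar h\le-c.
\]
For any input, a solution that stays in $\Cc$ satisfies, until it leaves the box:
\[
c\|y(t)\|^2\le\bar h(z(t))\le\bar h(z_0)-ct,\quad\|z(t)-z_0\|\le Ct.
\]
For $z_0$ small, these inequalities prevent it from leaving the box. They cannot hold for $t>\bar h(z_0)/c$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:design} is inconclusive only if there is a weak trap $\bar x$ but no trap. This case is not robust. If $g$ has rank $m$ and $\nabla h\neq0$ at $\bar x$, then replacing $h$ by $h-\eta\|x-\bar x\|^2$ and $f$ by $f-\eta\nabla h$ near $\bar x$ creates a trap for every $\eta>0$.
\end{remark}

\subsection{Involutive Inputs}

For autonomous systems, \cite{Ong} shows that optimal-decay barriers characterize forward invariance of regular sets. The next result is an almost-everywhere counterpart for control systems.

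\begin{corollary}\longthmtitle{Completeness}\label{cor:inv}
Let $\Cc$ be compact, let the inputs be involutive, and suppose that every weak trap is a trap. The following are equivalent:
\begin{enumerate}
\item[(i)] a dense set of states in $\Omega$ can be kept in $\Cc$ for all time by locally integrable open-loop inputs;
\item[(ii)] there is no trap;
\item[(iii)] for some smooth symmetric $\Gamma(x)\succ0$, the OD-CBF-QP \eqref{eq:QP} is safe almost everywhere for every tuning.
\end{enumerate}
If $m=1$ and these conditions hold, every such $\Gamma$ works.
\end{corollary}
\begin{proof}
Since $\nabla h\ne0$ at a trap, $\Omega$ meets each of its neighborhoods. So (i) implies (ii) by Theorem~\ref{thm:design}(c). By \eqref{eq:H} and involutivity, $H$ is symmetric where $b=0$. So (ii) implies (iii) by Theorem~\ref{thm:design}(a). Sets of full measure are dense, so (iii) implies (i). For $m=1$, the absence of weak traps means that $H>0$ on $\Dc$.
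\end{proof}

\subsection{Nonholonomic Inputs}

If first brackets supply all the missing directions, weak traps cannot occur.

\begin{corollary}\label{cor:step2}
Let $\Cc$ be compact. Suppose that, on $\{h=0\}$, $\nabla h\ne0$ and the fields $g_i$ and $[g_i,g_j]$ span $\R^n$. Then, for all large $s$, the filter with gain $M=I+s(H^\top-H)$ is safe almost everywhere for every smooth drift $f$ and every tuning.
\end{corollary}
\begin{proof}
The compact set $\{h=0,\ b=0\}$ does not depend on $f$. On it, $H\ne H^\top$, since otherwise \eqref{eq:H} would give $\nabla h=0$. So \eqref{eq:skew} is positive on this set for large $s$, and Theorem~\ref{thm:ae} applies.
\end{proof}

For example, take $h=1-\|x\|^2$ and:
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2u_1-x_1u_2-1.
\]
No input produces an equilibrium. Hence no locally Lipschitz feedback renders the closed unit ball forward invariant, cf.~\cite{deSa}. The only defect is $(0,0,-1)$, where $L_fh=-2$. There, consider:
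\[
H=\begin{bmatrix}-2&2\\-2&-2\end{bmatrix},\qquad M_s=\begin{bmatrix}1&-s\\s&1\end{bmatrix}.
\]
For symmetric $M\succ0$, the matrix $HM$ is Hurwitz, because $M(H+H^\top)M\prec0$. So the QP \eqref{eq:QP} crashes from an open set, whatever its weight. On the other hand, $\det(HM_s)>0$ and $\tr(HM_s)=4(s-1)$. The filter with constant gain $M_s$ thus crashes from an open set if $s<1$, and is safe almost everywhere if $s>1$.

\section{Application to Aircraft Geofencing}

Geofencing for fixed-wing aircraft is an established use of CBFs \cite{Molnar}. We consider a planar model with position $q\in\R^2$, heading $\varphi$, constant airspeed $v$, and a smooth wind field with $\|w(q)\|<v$:
\[
\dot q=v\,e(\varphi)+w(q),\quad\dot\varphi=u,\quad e(\varphi)=(\cos\varphi,\sin\varphi).
\]
Given a smooth constraint $\Sc=\{q\mid\psi(q)\ge0\}$ and a smooth $\alpha_1\in\Ke$, the high-order construction uses:
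\[
h(q,\varphi)=\nabla\psi\cdot(ve+w)+\alpha_1(\psi).
\]
For $\psi$ to be an optimal-decay high-order CBF (OD-HOCBF) in the sense of \cite{Ong}, condition \eqref{eq:first} must hold wherever $\psi\ge0$.

\begin{proposition}\label{prop:aircraft}
For every such $\psi$, $\alpha_1$ and $w$:
\begin{enumerate}
\item[(a)] If $\Sc$ is nonempty and compact, and $\nabla\psi\ne0$ on $\{\psi=0\}$, then $\psi$ is not an OD-HOCBF.
\item[(b)] For every weight and tuning of \eqref{eq:QP}, almost every solution starting in $\{\psi>0,\ h>0\}$ stays in this set for all $t\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Where $\nabla\psi\ne0$, let $\nu=\nabla\psi/\|\nabla\psi\|$, and let $\chi(q)$ be the value of $h$ at the heading $e=-\nu$. This heading minimizes $h$, so $L_gh=0$ and $\nabla_qh=\nabla\chi$ there. Follow the curve $q'=v\nu-w$ from a point with $\psi=0$. Along it, $\psi'>0$ and $\chi=\alpha_1(\psi)-\psi'$, so $\chi$ is initially negative. While $\chi<0$:
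\[
2v\|\nabla\psi\|\ge\psi'>\alpha_1(\psi).
\]
If $\chi$ never vanished, the curve would stay away from the critical points of $\psi$, and $\psi$ would grow without bound. This is impossible on $\Sc$. So $\chi$ has a first zero, where $\psi>0$ and $\chi'\ge0$. At this position and the heading $e=-\nu$, we get $h=0$, $L_gh=0$ and $L_fh=-\chi'\le0$.

(b) At a defect with $\psi>0$, we have $\nabla\psi\cdot(ve+w)=-\alpha_1(\psi)<0$, so $\nabla\psi\ne0$. The condition $L_gh=0$ gives $e=\pm\nu$, and $\|w\|<v$ forces $e=-\nu$. Therefore:
\[
H=-v\,\nabla\psi\cdot e=v\|\nabla\psi\|>0.
\]
Along solutions in $\Omega$, $\|\dot q\|\le2v$ and $\dot\psi\ge-\alpha_1(\psi)$. So a solution that starts with $\psi>0$ and has $T^*<\infty$ crashes within a compact subset of $\{\psi>0\}$. Theorem~\ref{thm:tail}, applied to a compact exhaustion of this set, completes the proof.
\end{proof}

\section{Conclusion}

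We studied the optimal-decay filter for functions that are not OD-CBFs. On compact sets, a trace condition on $L_gL_gh$ at the defects gives safety almost everywhere, together with an exponential bound on the volume of initial conditions that need large inputs. A Hurwitz condition at a strictly unsafe defect gives failure on an open set. Up to a degenerate borderline case, traps are the only obstruction to choosing a good gain, and for involutive inputs they defeat every controller.

The guarantees have limits. They assume unbounded inputs and continuous-time feedback, and the constants in Theorem~\ref{thm:tail} depend on the horizon. They say nothing at defects with $H=0$, which arise for position constraints on force-actuated systems. For a prescribed gain, we also leave open whether one unstable eigenvalue can replace the positive trace at defects with $L_fh=0$.

\end{document}
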